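# Why Do Stale Observations Stop Compounding Error in Behavioral Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloned robot policies often improve when each action is computed from an old observation, and improve further when the age of that observation is random. Existing theory shows only that a delay slows the exponential growth of errors. We prove that, for demonstrators whose motion is smooth and variable, a delay adds a restoring force to the closed loop, governed by the score of the demonstrator's state density. This gives a *threshold theorem*: if the prediction error is below a constant, a policy delayed by about $k$ steps over a fixed time window stays among the demonstrated states for $e^{\Omega(k)}$ steps. The dynamics may be nonlinear and open-loop unstable, and the policy may be arbitrary off the data. Markovian deployment has no such threshold. We also identify what a delayed policy samples from. For a natural class of demonstrators with state density $p$, action chunking reproduces $p$, while a uniform ensemble of $k$ delays produces $p^k$ in the high-frequency limit. Finally, we prove that implicit ensembling has a benefit of its own. For every stationary demonstrator, the uniform ensemble of least-squares predictors inherits the stability margin of action chunking up to a universal constant, even when each of its $k$ members diverges.

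## 1 Introduction

An action-chunked policy predicts $k$ actions from one observation and executes them in order [1, 2]. Lazzati et al. [3] found that the chunk need not be executed at all. Much of its benefit is retained by a *delayed policy*, which computes each action from an observation $d$ steps old. Nearly all of it is retained by a *randomized delay ensemble* (RDE), which draws a fresh $d\in\{0,\dots,k-1\}$ at every step.

This is surprising, since delay usually harms feedback control. The theory in [3] shows that a delay lowers the worst-case suboptimality over $H$ steps from $2^H\epsilon$ to $(k+1)^{H/k}\epsilon$. That bound is still exponential, and it does not distinguish an ensemble from a single delay. We answer three questions that it leaves open.

1. **Does a delay only postpone failure?** No. At the edge of the data a smooth demonstrator is turning around: its present velocity is tangent to the edge, and its *future* velocity points inward. Future actions therefore contain recovery behavior that present actions lack. Below a constant error threshold, this recovery keeps the robot on the data for exponentially long (Theorems 1, 2 and 4).
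2. **Is temporal consistency needed?** Discarding it keeps the restoring force and removes most of the noise. Under the conditions of Theorem 5, a mean delay of $\bar d$ steps raises the state density to the power $2\bar d+1$, so the clone can outperform its demonstrator.
3. **Why use many delays?** Short delays restore too weakly, and long delays can oscillate. The uniform ensemble avoids both problems (Theorems 6 and 7).

**Organization.** Sections 2 and 3 cover related work and the setting. Section 4 gives the mechanism and the threshold theorem, Section 5 the limiting distribution, and Section 6 the analysis of ensembles. Section 7 characterizes the delay laws that preserve convex constraints for all demonstrators. Proofs are in the appendices.

## 2 Related Work

**Compounding error.** Simchowitz et al. [4] prove exponential lower bounds for imitation with continuous actions. Zhang et al. [5] obtain horizon-free bounds for action chunking, assuming a deterministic Markovian expert and exponentially stable open-loop dynamics. This excludes delta control, and Goyal [6] rarely measures such stability in manipulation tasks. Block et al. [7] allow non-Markovian demonstrators but require stabilizing low-level controllers. Cosner et al. [8] obtain safety under constant error when the expert already pushes inward at the boundary and is queried there. In our setting the expert's present action has no inward component, and the delay creates one.

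**Explanations of action chunking.** Delayed policies, RDE and the implicit ensembling hypothesis are taken from [3]. Zeng et al. [9] find experimentally that long chunks help mainly with non-Markovian experts. Other methods add a learned density gradient to the controller explicitly [10, 11], whereas we show that ordinary training supplies one. Outperforming a demonstrator by lowering the sampling temperature is studied in [12]. Here actions are sampled at temperature one, and the sharpening comes from the delay.

**Mathematical antecedents.** That the conditional mean velocity preserves marginal laws is the Markovian projection principle [13]. The computation in Theorem 1(a) is a moment identity like the Jeans equation and the well-mixed condition in turbulent dispersion [14]. Delay-induced drift is known in the physics of active particles [15]. Theorem 5 uses the Poisson equation method of [16]. Theorem 6 is in the spirit of Dahlquist's theory of multistep methods [17], with delays in the role of steps. We know of no earlier version of the closed-loop results below.

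## 3 Preliminaries

The state lies in $\mathbb R^n$ and evolves with control period $h$:
$$s_{j+1}=s_j+h\,g(s_j,a_j).$$
The map $g$ is Lipschitz in the state, uniformly in the action. *Delta control* means $g(s,a)=a$.

**Demonstrator.** A demonstration is a random path $(X_t,A_t)_{t\in\mathbb R}$ with $\dot X_t=g(X_t,A_t)$. It need not be Markovian. Write $p_t$ for the density of $X_t$, and for $0\le u\le1$ define
$$F(t,u,y,x)=\mathbb E[g(x,A_t)\mid X_{t-u}=y],\qquad b(t,x)=F(t,0,x,x),$$
$$C(t,y,x)=\operatorname{Cov}\big(g(x,A_t),\dot X_t\mid X_t=y\big).$$
Thus $F$ is the mean velocity at $x$ of an ideal policy that observed $y$ a time $u$ earlier, and $b$ is that of the ideal Markovian policy. Under delta control, $F$ and $C$ do not depend on $x$.

In Sections 4 and 5 the demonstrator is *smooth*, meaning that:

- $X$ has $C^1$ paths, and $g(x,A_t)$ and $\sup_{|r-t|\le1}|\dot X_r|$ are square integrable;
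- $p_t(y)$ is continuous in $(t,y)$, and both $p$ and $C$ are $C^1$ where $p_t(y)>0$;
- $F$ has a $C^2$ version.

**Deployments.** At step $j$, draw a fresh independent copy of a random delay $D$, put $d=\min(D,j)$, and sample $a_j\sim\hat\pi_{j,d}(\cdot\mid s_{j-d})$. The *Markovian* deployment has $D=0$, a *fixed delay* has constant $D$, and RDE$(k)$ has $D$ uniform on $\{0,\dots,k-1\}$. Action chunking, AC$(k)$, samples $k$ actions jointly and executes them all.

Until Section 7 we assume $D<k$. We call $\tau=kh$ the *window*, and write $\mathcal F_j$ for the history up to $s_j$. Policies may depend on time. For a stationary demonstrator the ideal policies do not.

**Tubes and prediction error.** Fix $M\ge1$. A *tube* is a family $K_t=\{x:\phi(t,x)\le0\}$ inside the ball of radius $M$. On the ball of radius $M+1$ we require that $\phi$, $F$ and their first two derivatives are continuous and bounded by $M$, and that $|\nabla\phi|\ge1/M$ wherever $|\phi|\le1/M$. The exit time is $N=\min\{j:s_j\notin K_{jh}\}$.

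A policy is *$\epsilon$-accurate* if, for all $y\in K_{(j-d)h}$ and $x\in K_{jh}$, its action $a\sim\hat\pi_{j,d}(\cdot\mid y)$ satisfies
$$|g(x,a)|\le2M,\qquad |\mathbb E\,g(x,a)-F(jh,dh,y,x)|\le\epsilon .$$
Nothing is assumed outside the tube. The letters $L$ and $c$ denote positive constants that may change from line to line and never depend on $h$, $H$ or $\epsilon$.

## 4 Does a Delay Only Postpone Compounding Error?

### 4.1 Delayed Policies Follow the Score

Define the *restoring field*
$$R(t,x)=\big[\partial_uF-(\nabla_yF)\,b\big](t,0,x,x).$$

**Theorem 1.** *(a) Wherever $p_t(x)>0$,*
$$R(t,x)=C(t,x,x)\,\nabla\log p_t(x)+(\operatorname{div}_yC)(t,x,x),$$
*with the divergence taken row by row. Under delta control, $R=p_t^{-1}\operatorname{div}(p_tC)$.*

*(b) Let the policy be $\epsilon$-accurate on a tube, with $\tau\le1$ and $j\ge k$. On $\{j<N\}$,*
$$\Big|\mathbb E[g(s_j,a_j)\mid\mathcal F_j]-b(jh,s_j)-h\,\mathbb E[D]\,R(jh,s_j)\Big|\le L(\epsilon+\tau^2+\omega_j),$$
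*where $\mathbb P(\omega_j>\theta\tau)\le2e^{-c\theta^2k}$ for all $\theta>0$. The constants depend only on $M$ and $n$.*

The delay adds a drift up the log-density of the demonstrations, weighted by their velocity covariance, together with a correction where that covariance varies. To first order, only the mean delay matters.

### 4.2 Delayed Policies Have an Error Threshold

Call a tube a *corridor with margin $\rho>0$* if, on its boundary,
$$\partial_t\phi+\nabla\phi\cdot b=0,\qquad \nabla\phi\cdot R\le-\rho. \tag{1}$$

**Theorem 2 (Threshold theorem).** *For every corridor there is $c=c(M,n,\rho)>0$ with the following property. Suppose that $\tau\le c$, that $\mathbb E[D]\ge k/4$, and that $\phi(0,s_0)\le-\tau/c$. Then every policy that is $\epsilon$-accurate with $\epsilon\le c\tau$ satisfies*
$$\mathbb P(N\le H)\le3H\,e^{-c\tau k}\qquad\text{for all }H\ge1 .$$

The theorem covers RDE$(k)$ and the fixed delay $k-1$ for $k\ge2$. For a fixed window, the admissible error does not depend on the horizon, and the robot stays in the corridor for $e^{\Omega(k)}$ steps. Only starting points within $O(\tau)$ of the boundary are excluded.

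Corridors do not have to be designed. The support of the demonstrations is one, provided that the demonstrator turns back with nonzero acceleration.

**Proposition 3.** *Let the supports of $X_t$ form a tube, and let $X$ have $C^2$ paths with uniformly bounded velocity and acceleration. Suppose that*
$$\tfrac{d^2}{dt^2}\phi(t,X_t)\le-\rho\quad\text{whenever}\quad\phi(t,X_t)\ge-\rho .$$
*Then the tube is a corridor with margin $\rho$ in each of two cases:*

*(a) $C(t,y,y)\to0$ as $y$ approaches $\partial K_t$;*

*(b) $g$ is affine and $\phi(t,\cdot)$ is convex.*

Case (a) says that only one velocity is demonstrated at an extreme state. It allows nonlinear dynamics and nonconvex supports. If all demonstrations obey closed state constraints and finish in a closed goal set, then staying in their support is task success.

> **Example: What does the recovery look like?** Under delta control, let $X_t=U\cos t+V\sin t$ with $(U,V)$ uniform in the unit ball of $\mathbb R^{2n}$. The support is the unit ball, $p\propto(1-|x|^2)^{n/2}$, and $F=-y\sin u$. The Markovian clone has mean velocity zero everywhere. The delayed clone is pulled to the center, with $R(x)=-x$.
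>
> Gaussian demonstrators give another family. Under delta control, take a smooth Gaussian process with marginals $\mathcal N(m_t,\Sigma_t)$, uniformly regular coefficients and $C\succeq cI$. The flow of $b$ is affine and carries marginals to marginals, so it preserves Mahalanobis distance. Also $R=-C\Sigma_t^{-1}(x-m_t)$. Hence the covariance ellipsoids of any fixed radius form a corridor.

Accuracy on the tube follows from ordinary validation error. Under delta control, suppose that $p_t\ge|\phi|^\alpha/M$ on $K_t$, that actions have norm at most $2M$, and that the mean predictions are $M$-Lipschitz. If each has mean squared error at most $\epsilon_{\rm val}$ relative to $F$ *on demonstrated states*, then the policy is $L\epsilon_{\rm val}^{1/(n+\alpha+2)}$-accurate (Appendix A.5). So Theorem 2 applies once $\epsilon_{\rm val}\le c\tau^{n+\alpha+2}$.

There is no conflict with the lower bounds in [3]. Their demonstrator follows a single trajectory, so there is no variability to learn recovery from.

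### 4.3 Markovian Policies Have No Threshold

**Theorem 4.** *Consider any corridor under delta control such that $|\phi|^\alpha/M\le p_t\le M|\phi|^\alpha$ on $K_t$ for some $\alpha\ge0$. For every sufficiently small $\epsilon>0$ there is an $\epsilon$-accurate policy whose Markovian deployment from $s_0\sim p_0$ satisfies*
$$\limsup_{h\to0}\ \mathbb P(Nh>T)\le \exp\big(-c\,\epsilon^{1+\alpha}(T-1)\big)\qquad\text{for all }T>1 .$$

The separation holds for every such demonstrator, including both examples above. The same policy fails in polynomial time with fresh observations and survives exponentially long with stale ones.

Action chunking also lacks the guarantee of Theorem 2, because it commits to its mistakes. Under delta control, let the policy output the chunk of ideal mean actions, except that with probability $\epsilon/2M$ it outputs a fixed constant velocity of norm $M$. This policy is $\epsilon$-accurate. Under AC$(k)$, any $\lfloor2/\tau\rfloor+1$ consecutive bad chunks force an exit, so $\mathbb E[Nh]$ is bounded independently of $h$.

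> **Takeaway 1.** A delay turns the variability of the demonstrations into a restoring force. This force absorbs a constant prediction error for exponentially long.

## 5 Randomized Delay Ensembles as Products of Experts

We next ask where the robot spends its time. Consider delta control on the torus $\mathbb T^n$, such as a space of joint angles. Let the demonstrator be smooth and stationary, with uniformly bounded velocity and acceleration. Assume that $b=0$, and that $p>0$ and $C\succ0$ are $C^\infty$. A nominal motion may be added to the demonstrations, in which case the statements hold in the moving frame.

The recorded actions are $(X_{(j+1)h}-X_{jh})/h$. The *exact policy* samples from their conditional law given the delayed observation.

**Theorem 5.** *Fix the law of $D$ and put $\beta=2\mathbb E[D]+1$. Let $q_\beta$ be the invariant density of $\mathcal L=\beta R\cdot\nabla+C:\nabla^2$. For every smooth reward $r$ and every initial state, the exact policy satisfies*
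$$\Big|\frac1H\sum_{j<H}\mathbb E\,r(s_j)-\int r\,q_\beta\Big|\le L\Big(h+\frac1{Hh^2}\Big)\qquad(\tau\le1),$$
*where $L$ depends on the demonstrator, $r$ and the delay law. If $C$ is constant, then*
$$q_\beta\propto p^{\,\beta}.$$

For $n\ge2$, every smooth positive $p$ arises from such a demonstrator with constant $C$ (Appendix B). The limiting densities in this case are as follows.

| Deployment | State density |
|---|---|
| Markovian | $p$ |
| AC$(k)$ | $p$ |
| Fixed delay $d$ | $\propto p^{2d+1}$ |
| RDE$(k)$ | $\propto p^{k}$ |

For the second row, note that AC$(k)$, observed between chunks, is the Markovian deployment with period $kh$. Per control step it has the same drift as RDE$(k)$ and $k$ times the diffusion. In this limit, temporal consistency contributes only noise.

Suppose that the demonstrator is noisily rational, with $p\propto e^{r}$. On a torus of unit volume, convexity of the log-partition function gives
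$$\int r\,q_k\ \ge\ \frac1k\log\int e^{kr}\ \ge\ \max r-O\Big(\frac{n\log k}k\Big).$$
The limiting reward of RDE$(k)$ therefore approaches the optimum as $k$ grows, although the learner never sees a reward.

On Libero-90, [3] reports 89.2% success for AC$(10)$, 93.6% for RDE$(10)$ and 94.0% for the delay $d=5$. The corresponding exponents are 1, 10 and 11. This agreement is only suggestive, and on Robomimic AC remains slightly ahead of RDE.

> **Takeaway 2.** With constant velocity covariance, a mixture of $k$ delays in action space acts as a product of $k$ copies of the demonstrator in state space.

## 6 Uniform Ensembles Match the Stability of Action Chunking

So far the window was short, and only the mean delay mattered. We now allow any window and study predictors close to the least-squares linear ones, under delta control.

Let $(X_{jh})_j$ be any second-order stationary sequence, normalized to have mean zero and identity covariance. Put
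$$\Phi_d=\mathbb E[X_{dh}X_0^\top],\qquad \Gamma_d=(\Phi_{d+1}-\Phi_d)/h,\qquad \mu=1-\|\Phi_k\|\in[0,1].$$
The least-squares prediction at delay $d$ is $\Gamma_dy$. With these predictions AC$(k)$ maps $y$ to $\Phi_ky$. So $\mu$ is its contraction margin, which absorbs action errors of relative size $\epsilon$ when $\tau\epsilon<\mu$.

**Theorem 6.** *Suppose that $\mu>0$ and that each $a\sim\hat\pi_{j,d}(\cdot\mid y)$ satisfies*
$$|\mathbb Ea-\Gamma_dy|^2\le\epsilon^2(n+|y|^2),\qquad\mathbb E|a|^2\le\sigma^2(n+|y|^2)\qquad\text{for all }y .$$
*If $\eta:=6\tau(\epsilon+\sigma/\sqrt k)/\mu\le1/2$, then for every $H$, RDE$(k)$ satisfies*
$$\Big(\frac1H\sum_{j<H}\mathbb E|s_j|^2\Big)^{1/2}\le2\eta\sqrt n+\frac{14(1+\tau\sigma)}{\mu}\sqrt{\frac kH}\;|s_0| .$$

The demonstrator's own root mean square deviation is $\sqrt n$, so in the long run the ensemble does at least as well. Nothing is assumed about the stability of individual delays, and all of them may be unstable.

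**Theorem 7.** *For every $0<\epsilon\le1/64$ there is a smooth stationary Gaussian demonstrator in $\mathbb R^3$ with the following property. For $\tau=1$ and all large $k$, some policy satisfies the hypotheses of Theorem 6 with $\eta\le31\epsilon$. Yet when this policy is deployed with any fixed delay $d\in\{0,\dots,k-1\}$, the sum $\sum_{j<H}\mathbb E|s_j|^2$ grows exponentially in $H$.*

The demonstrator combines a slow motion with a fast circular one. Short delays cannot correct errors in the first, and long delays destabilize the second.

> **Takeaway 3.** The uniform ensemble inherits the margin of action chunking, and it can be stable when none of its members is.

## 7 Going Beyond Uniform Delays

We finally drop smoothness, stationarity and linearity, and keep delta control. Let $X_{jh}$ be any random sequence with values in compact convex sets $K_{jh}$. Fix versions of the forecasts
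$$m_{j,i}(y)=\mathbb E[X_{jh}\mid X_{ih}=y]$$
that map $K_{ih}$ into $K_{jh}$ and satisfy $m_{i,i}(y)=y$. The ideal mean action at step $j$, given $s_i=y$, is $(m_{j+1,i}(y)-m_{j,i}(y))/h$. The *noiseless ensemble* executes its average over $D$.

**Theorem 8.** *(a) The noiseless ensemble started in $K_0$ stays in $K_{jh}$, for every such demonstrator and family of sets, if and only if $\mathbb P(D\ge d)=\gamma^d$ for some $\gamma\in[0,1)$.*

*(b) Take $\gamma=1-1/k$. Suppose that the forecasts from $s_0$, and all forecasts with $j-i\ge k$, lie at distance at least $\Delta$ from the complement of $K_{jh}$. Suppose also that, on observations in $K_{ih}$, the policy's actions have norm at most $M$ and mean within $\Delta/(6\tau)$ of the ideal. Then*
$$\mathbb P(N\le H)\le2H\exp\Big(-\frac{k\Delta^2}{288M^2\tau^2}\Big).$$

Part (b) is a threshold theorem with explicit, dimension-free constants and no restriction on the window. Part (a) suggests weights that decay geometrically with age, whereas RDE uses uniform weights and ACT [1] favors the oldest prediction.

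## 8 Conclusion

Predicting future actions teaches a policy how the demonstrator returns toward typical states. Delayed deployment turns this knowledge into feedback, and a suitable ensemble keeps that feedback stable. Several questions remain.

**Realistic constants.** Our results assume observed states, and the constants in Theorem 2 are not meant to predict success rates at 20 Hz. Contact and underactuation can violate smoothness or condition (1).

**Control frequency.** In [3], delayed policies do worse at 50–60 Hz unless actions are grouped into short blocks. Theorem 5 with period $mh$ shows that blocks of length $m$ lower the exponent from $1+2d$ to $1+2d/m$ when $m$ divides $d$. We conjecture that a large exponent traps time-invariant policies near modes of the data.

**History conditioning.** The restoring force comes from the part of the velocity that the observation does not determine. Longer histories shrink this part. How much recovery do they retain?

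## A Proofs for Section 4

We use two standard inequalities for a martingale $(Y_m)$ with $Y_0=0$. If it is $\mathbb R^n$-valued and its increments are bounded in norm by constants $B_i$, then [18, Theorem 3.5]
$$\mathbb P(\max_m|Y_m|\ge x)\le2\exp\Big(-\frac{x^2}{2\sum_iB_i^2}\Big). \tag{2}$$
If it is real with increments bounded by $B$, then for $x,y>0$,
$$\mathbb P(\exists m:\ Y_m\ge x+ym)\le\exp(-2xy/B^2). \tag{3}$$
The second is Ville's inequality for the supermartingale $\exp(\lambda Y_m-\lambda^2B^2m/2)$ with $\lambda=2y/B^2$.

By following $\pm\nabla\phi$, a point of $K_t$ with $|\phi|\le1/M$ lies within distance $M|\phi|$ of $\partial K_t$. The same holds for outside points close to $\partial K_t$. Both left sides in (1) are Lipschitz in $x$, so in a corridor such points satisfy
$$|\partial_t\phi+\nabla\phi\cdot b|\le L|\phi|,\qquad\nabla\phi\cdot R\le-\rho+L|\phi|. \tag{4}$$
The first bound uses only the first condition in (1).

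### A.1 Proof of Theorem 1

(a) Let $\psi$ be smooth with compact support in $\{p_t>0\}$. Differentiating $\mathbb E\psi(X_t)$ gives
$$\partial_tp+\operatorname{div}(pb)=0. \tag{5}$$
Fix $t$ and $x$, and put $Z=g(x,A_t)$. Then
$$\mathbb E[Z\,\psi(X_{t-u})]=\int F(t,u,y,x)\,\psi(y)\,p_{t-u}(y)\,dy .$$
Differentiate at $u=0$, using dominated convergence. The left side gives
$$-\mathbb E[Z\dot X_t^\top\nabla\psi(X_t)]=\int\psi\,\operatorname{div}_y(pC+pFb^\top)\,dy .$$
The right side gives $\int\psi\,(p\,\partial_uF-F\,\partial_tp)\,dy$. By (5),
$$\operatorname{div}_y(pFb^\top)=-F\,\partial_tp+p(\nabla_yF)b .$$
Hence $p\,[\partial_uF-(\nabla_yF)b]=\operatorname{div}_y(pC)$. Setting $y=x$ proves (a).

(b) On $\{i<N\}$ put $\bar v_i=\mathbb E[g(s_i,a_i)\mid\mathcal F_i]$ and $\xi_i=g(s_i,a_i)-\bar v_i$. Put $\xi_i=0$ otherwise. These are martingale differences of norm at most $4M$. Define
$$\omega_j=\max_{d<k}\Big|h\sum_{i=j-d}^{j-1}\xi_i\Big| .$$
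Each sum is a difference of two partial sums started at $j-k$, so (2) gives the tail bound.

Let $k\le j<N$, and evaluate $b$ at $(jh,s_j)$. Before the exit, the state moves by at most $2M\tau$ in $k$ steps. Accuracy and the Lipschitz bound on $F$ therefore give $\bar v_i=b+O(\tau+\epsilon)$ for $j-k\le i\le j$. Summing,
$$s_j-s_{j-d}=dh\,b+O(\tau^2+\tau\epsilon+\omega_j)\qquad(d<k).$$
Taylor expansion at $(jh,0,s_j,s_j)$ now yields
$$F(jh,dh,s_{j-d},s_j)=b+dh\,\partial_uF+(\nabla_yF)(s_{j-d}-s_j)+O(\tau^2)=b+dh\,R+O(\tau^2+\epsilon+\omega_j).$$
Averaging over $d$ and using accuracy once more proves (b). ∎

### A.2 Proof of Theorem 2

We choose a small $\theta=\theta(M,n,\rho)$ below, and then $c$ much smaller than $\theta$. The claim is trivial if $k<1/c$, so assume $h\le c\tau$.

Put $\varphi_j=\phi(jh,s_j)$ and $\delta=\theta\tau$. For $j<N$ we have $|\varphi_{j+1}-\varphi_j|\le Lh\le\delta/2$. Hence $\varphi_j\le-\tau/c+L\tau\le-\delta$ for all $j\le k$.

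Let $\mathcal E$ be the event that $\omega_j\le\theta\tau$ for all $k\le j<H$. By Theorem 1, $\mathbb P(\mathcal E^c)\le2He^{-c_0\theta^2k}$ with $c_0=c_0(M,n)$.

Suppose that $\mathcal E$ holds and $N\le H$. Let $i$ be the least index such that $\varphi_l>-\delta$ for all $l\in[i,N]$. Then $k<i<N$ and $\varphi_i\le-\delta/2$. Each of $\epsilon$, $\tau^2$, $h$, $\omega_l$ and $|\varphi_l|$ is at most $\theta\tau$ for $i\le l<N$. So Taylor's theorem, Theorem 1(b) and (4) give
$$\varphi_{l+1}-\varphi_l\le h\big(-\rho\tau/4+L\theta\tau\big)+h\,\nabla\phi(lh,s_l)\cdot\xi_l ,$$
where $L$ does not depend on $\theta$. Choose $\theta$ with $L\theta\le\rho/8$. Since $\varphi_N>0$, summing gives
$$\sum_{l=i}^{N-1}h\,\nabla\phi(lh,s_l)\cdot\xi_l\ \ge\ \frac\delta2+(N-i)\frac{\rho h\tau}8 .$$

For each deterministic $i$, the sums on the left form a martingale with increments at most $4M^2h$. By (3), it ever crosses this line with probability at most $\exp(-\theta\rho\tau k/(128M^4))$. A union bound over $i<H$, together with the bound on $\mathbb P(\mathcal E^c)$, completes the proof. ∎

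### A.3 Proof of Proposition 3

The function $\varphi(t)=\phi(t,X_t)$ is nonpositive on $\mathbb R$ and satisfies $|\varphi''|\le L$. Hence $|\varphi'|\le\sqrt{2L|\varphi|}$. Conditioning on $X_t=y$ gives $|\partial_t\phi+\nabla\phi\cdot b|\le\sqrt{2L|\phi|}$ for $p_t$-almost every $y$. Such points are dense in $K_t$, so the first condition in (1) follows by continuity.

Fix $t$, write $\mathbb E_y$ for expectation given $X_t=y$, and put $\bar X(u)=\mathbb E_yX_{t+u}$. Let $m_y$ solve
$$m'(u)=F(t+u,u,y,m(u)),\qquad m(0)=y .$$
The following estimates hold for almost every $y$ near $\partial K_t$ and all small $u$, with constants independent of $y$. The turning condition gives
$$\mathbb E_y\varphi(t+u)\le u\sqrt{2L|\phi(t,y)|}-\rho u^2/2 .$$

In case (b), $m_y=\bar X$, and Jensen's inequality gives $\phi(t+u,m_y(u))\le\mathbb E_y\varphi(t+u)$.

In case (a), put $v=\sqrt{\operatorname{tr}C(t,y,y)}$. Bounded acceleration gives
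$$\big(\mathbb E_y|X_{t+u}-\bar X(u)|^2\big)^{1/2}\le uv+Lu^2 .$$
Since $\bar X'-m_y'=\mathbb E_y[g(X_{t+u},A_{t+u})-g(m_y,A_{t+u})]$ for almost every $u$, Grönwall's inequality gives $|\bar X-m_y|\le L(u^2v+u^3)$. Expanding $\phi$ to second order around $\bar X$, we obtain
$$\phi(t+u,m_y(u))\le\mathbb E_y\varphi(t+u)+L(u^2v+u^3).$$

In either case let $y\to y_0\in\partial K_t$. The function $f(u)=\phi(t+u,m_{y_0}(u))$ then satisfies $f(u)\le-\rho u^2/2+Lu^3$.

On the other hand, Taylor expansion of $F$ gives $m_{y_0}'(u)=b(t+u,m_{y_0}(u))+uR(t,y_0)+O(u^2)$. By the first bound in (4),
$$f'(u)=u\,(\nabla\phi\cdot R)(t,y_0)+O(|f(u)|+u^2).$$
Since $f(0)=0$, we get $f(u)=\frac{u^2}2(\nabla\phi\cdot R)(t,y_0)+O(u^3)$. Comparing the two estimates proves $\nabla\phi\cdot R\le-\rho$. ∎

### A.4 Proof of Theorem 4

The flow of $b$ preserves demonstrator probability. We add a small field that expands it.

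For a small constant $\delta_0$, the field $W_0=(\phi+\delta_0)_+^2\nabla\phi$ satisfies
$$\operatorname{div}W_0=(\phi+\delta_0)_+\big(2|\nabla\phi|^2+(\phi+\delta_0)\operatorname{tr}\nabla^2\phi\big)\ge0\quad\text{on }K_t .$$
Add a small multiple of $x$ and rescale. This gives a $C^1$ field $W$ with $|W|\le1$ and $\operatorname{div}W\ge c$ on $K_t$, and with $\nabla\phi\cdot W\ge c$ where $-\delta_0/2\le\phi\le0$.

For a small constant $c_1$, put
$$\delta=c_1\epsilon,\qquad p_*=\delta^\alpha/M,\qquad e=\epsilon\,W\,\frac{p_*}{\max(p,p_*)} .$$
The deterministic policy with action $F(t,u,y)+e(t-u,y)$ is $\epsilon$-accurate. Its Markovian deployment is Euler's method for the locally Lipschitz equation $\dot x=b+e$. Let $\Theta_t$ be the flow of this equation.

On $\{-\delta\le\phi\le0\}$ we have $p\le M^2p_*$, so (4) gives $\frac d{dt}\phi\ge c\epsilon/M^2-L\delta$. This exceeds $\delta$ if $c_1$ is small. A solution that enters this layer therefore reaches $\{\phi>0\}$ in less than unit time.

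On $\{\phi<-\delta\}$ we have $pe=\epsilon p_*W$. By (5) and Liouville's formula,
$$\frac d{dt}\log\big[p_t(\Theta_tx)\det\nabla\Theta_t(x)\big]=\frac{\operatorname{div}(pe)}p\ge c\,\epsilon^{1+\alpha}.$$
Let $E$ be the set of initial points whose solutions remain in $\{\phi<-\delta\}$ up to time $T-1$. A change of variables gives
$$1\ge\int_{\Theta_{T-1}E}p_{T-1}\ge e^{c\epsilon^{1+\alpha}(T-1)}\int_Ep_0 .$$
Every other solution reaches $\{\phi>0\}$ before time $T$, and so does its Euler approximation for all small $h$. Dominated convergence finishes the proof. ∎

### A.5 From Validation Error to Accuracy

Suppose that the mean prediction has error $\epsilon\le3M$ at some $y\in K_t$. By the Lipschitz bounds, the error is at least $\epsilon/2$ within distance $c\epsilon$ of $y$. Following $-\nabla\phi$ if necessary, this neighborhood contains a ball of radius $c'\epsilon$ on which $\phi\le-c'\epsilon$. That ball has probability at least $c''\epsilon^{n+\alpha}$. Hence $\epsilon_{\rm val}\ge c''\epsilon^{n+\alpha+2}/4$. ∎

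## B Proof of Theorem 5

Since $b=0$, we have $F(u,y)=uR(y)+O(u^2)$. The exact action at delay $d$ therefore has mean
$$\frac1h\int_{dh}^{(d+1)h}F(u,y)\,du=\big(d+\tfrac12\big)hR(y)+O(h^2).$$
It is bounded, and bounded acceleration shows that its second moment matrix is $C(y)+O(h)$. We use versions of the conditional laws for which these estimates hold at every $y$. They can be obtained by taking weak limits on the exceptional null set.

Because $|s_j-s_{j-d}|=O(h)$, Taylor's theorem gives, for smooth $\psi$ and $j\ge k$,
$$\mathbb E[\psi(s_{j+1})-\psi(s_j)\mid\mathcal F_j]=\frac{h^2}2\,\mathcal L\psi(s_j)+O(h^3). \tag{6}$$

By Theorem 1(a), $\mathcal L$ has smooth coefficients, and it is uniformly elliptic. On a torus, such an operator has a unique invariant density $q_\beta$, and by the Fredholm alternative the equation $\mathcal L\psi=r-\int rq_\beta$ has a smooth solution (see [16]). Sum (6) for this $\psi$ and divide by $Hh^2/2$. The left side telescopes to $O(1/(Hh^2))$, the remainders contribute $O(h)$, and the first $k$ steps contribute $O(1/H)$. This proves the bound.

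If $C$ is constant, then $R=C\nabla\log p$. Thus $\mathcal L\psi=p^{-\beta}\operatorname{div}(p^\beta C\nabla\psi)$, and $p^\beta$ is invariant. ∎

To realize a given $p$ when $n\ge2$, use the classical isokinetic flow
$$\dot X=V,\qquad\dot V=\tfrac1{n-1}(I-VV^\top)\nabla\log p(X),\qquad|V|=1 .$$
The spherical divergence of $\dot V$ is $-V\cdot\nabla\log p$, so the product of $p$ and the uniform law is invariant. In stationarity, $b=0$ and $C=I/n$.

## C Proofs for Section 6

The mean dynamics of the least-squares ensemble have characteristic matrix
$$\chi(z)=(z-1)I-\frac1k\sum_{d=0}^{k-1}(\Phi_{d+1}-\Phi_d)z^{-d}.$$

**Lemma 9.** *For $|z|\ge1$ and every unit vector $v\in\mathbb C^n$,*
$$|v^*\chi(z)v|\ge\frac\mu{12}\Big|z-1+\frac{z+1}k\Big| .$$

*Proof.* By Herglotz's theorem, $v^*\Phi_dv=\mathbb Ee^{id\vartheta_1}$ for some random angle $\vartheta_1$. Also $z^{-d}=\mathbb Ee^{id\vartheta_2}$ for $d\ge0$, where the law of $\vartheta_2$ is a Poisson kernel, or a point mass if $|z|=1$. Adding independent copies gives
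$$\psi_d:=z^{-d}v^*\Phi_dv=\mathbb Ee^{id\vartheta}\qquad(d\ge0)$$
for some random $\vartheta\in(-\pi,\pi]$.

Put $w_1=z-1$ and $w_2=(z+1)/k$, and let
$$\bar\psi=\tfrac1k\big(\tfrac12\psi_0+\psi_1+\dots+\psi_{k-1}+\tfrac12\psi_k\big).$$
Rearranging the sum gives
$$v^*\chi v=z-1-\frac zk\sum_{d=1}^k\psi_d+\frac1k\sum_{d=0}^{k-1}\psi_d=w_1(1-\bar\psi)+w_2\,\frac{1-\psi_k}2 .$$
With $\theta=k\vartheta/2$ and $S=\sin\theta/(k\tan(\theta/k))$, extended by continuity, this reads
$$v^*\chi v=w_1+w_2-\mathbb E\big[e^{i\theta}(w_1S+w_2\cos\theta)\big].$$

Since $\operatorname{Re}(w_1\bar w_2)=(|z|^2-1)/k\ge0$, expanding the square shows that
$$|w_1S+w_2\cos\theta|^2\le\max(S^2,\cos^2\theta)\,|w_1+w_2|^2 .$$
Next, $S^2\le\sin^2\theta/\theta^2\le1-\frac13\sin^2\theta$. The last step is the inequality $\csc^2\theta\ge\theta^{-2}+\frac13$. It follows from the Laurent series of $\csc^2\theta$ when $|\theta|<\pi$, and is trivial otherwise. Clearly $\cos^2\theta\le1-\frac13\sin^2\theta$ as well. Hence
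$$|v^*\chi v|\ge\tfrac16\,|w_1+w_2|\;\mathbb E\sin^2\theta .$$
Finally, $\mathbb E\sin^2\theta=(1-\operatorname{Re}\psi_k)/2\ge\mu/2$. ∎

### C.1 Proof of Theorem 6

For $|z|\ge1$ we have $|(1+\frac1k)z-(1-\frac1k)|\ge2/k$. The inverse square of this modulus has mean $k/4$ on the unit circle. So by Lemma 9 the rational function $\chi^{-1}$ has an expansion $\sum_{m\ge1}G_mz^{-m}$ on $|z|\ge1$. By Parseval's identity, convolution with $G$ has norm at most $6k/\mu$ on $\ell^2$, and
$$\sum_m|G_mv|^2\le\frac{36k}{\mu^2}|v|^2\qquad\text{for all }v. \tag{7}$$

Write the rollout as
$$s_{j+1}=s_j+\frac hk\sum_{d\le\min(j,k-1)}\Gamma_ds_{j-d}+h(f_j+e_j+\xi_j).$$
Here $e_j$ is the error in the conditional mean and $\xi_j$ is a martingale difference. The term $f_j$ accounts for truncated delays. It equals $\frac{k-1-j}k\Gamma_js_0$ for $j<k$ and vanishes afterward. Then
$$s_j=G_{j+1}s_0+h\sum_{i<j}G_{j-i}(f_i+e_i+\xi_i).$$

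Use the norm $\|x\|^2=\sum_{j<H}\mathbb E|x_j|^2$, which is finite for $s$ by induction. Each $s_i$ with $i\ge1$ is observed at most once in expectation, and $s_0$ at most $k$ times. Hence
$$\|e\|\le\epsilon Z,\qquad\|\xi\|\le\sigma Z,\qquad Z:=\sqrt{nH}+\|s\|+\sqrt k\,|s_0| .$$
Letting $|y|\to\infty$ in the hypotheses shows that $\Gamma_d$ has operator norm at most $\sigma+\epsilon$. So $\|f\|\le\sqrt k(\sigma+\epsilon)|s_0|$.

Apply the convolution bound to $f$ and $e$. Apply (7) to $s_0$ and, using orthogonality of martingale differences, to $\xi$. This gives
$$\|s\|\le\frac{6\sqrt k}\mu\big(1+\tau\sigma+\tau\epsilon\big)|s_0|+\eta Z .$$
Since $\eta\le1/2$, $12\tau\epsilon\le\mu$ and $\mu\le1$, we conclude that
$$\|s\|\le2\eta\sqrt{nH}+\frac{14(1+\tau\sigma)}\mu\sqrt k\,|s_0| .\qquad∎$$

### C.2 Proof of Theorem 7

Let $Y^1,Y^2,Y^3$ be independent centered stationary Gaussian processes with covariance $e^{-u^2/2}$. Put $\omega=5/\epsilon$ and
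$$X_t=\big(e^{i\omega t}(Y^1_t+iY^2_t),\ Y^3_t\big)\in\mathbb C\times\mathbb R .$$
With $\tau=1$ we have $\mu=1-e^{-1/2}>0.39$ and $\|\Gamma_d\|\le\omega+1$.

Take the policy $a=\Gamma_dy+(0,0,\epsilon y_3)+\mathcal N(0,I_3)$. It meets the moment conditions of Theorem 6 with $\sigma=\omega+2$. For $k\ge(\sigma/\epsilon)^2$ we get $\eta\le12\epsilon/\mu\le31\epsilon<1/2$.

Under a fixed delay $d$, each of the two components obeys $x_{j+1}=x_j+\kappa x_{j-d}+\text{noise}$ for $j\ge d$, with its own coefficient $\kappa$. Let $P(z)=z^{d+1}-z^d-\kappa$. If $\kappa\ne0$ and all roots $z_l$ of $P$ lie in the closed unit disk, then
$$\operatorname{Re}\Big(-\frac1\kappa\Big)=\operatorname{Re}\frac{P'(1)}{P(1)}=\sum_l\operatorname{Re}\frac1{1-z_l}\ge\frac{d+1}2. \tag{8}$$

If $(d+1)h<\epsilon$, the real component has $\kappa\ge h(\epsilon-(d+1)h)>0$, which contradicts (8).

If $(d+1)h\ge\epsilon$, consider the complex component. Its $\kappa$ is a difference of two numbers of modulus at least $e^{-1/2}$ whose arguments differ by $\omega h\le1$. So $|\kappa|\ge e^{-1/2}\sin(\omega h)\ge\omega h/2$. Then $(d+1)|\kappa|\ge5/2$, which again contradicts (8).

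Thus one component has a root with $|z|>1$. The combination
$$\ell_j=x_j+\kappa\sum_{l=1}^dz^{\,l-d-1}x_{j-l}$$
satisfies $\ell_{j+1}=z\ell_j+\text{noise}$, where the noise is independent and nondegenerate. Its second moment grows at least as $c|z|^{2j}$, for a constant that may depend on the instance. ∎

## D Proof of Theorem 8

**An exact identity.** Let $D$ be geometric, and let $w_{j,i}$ be the probability that step $j$ observes $s_i$. For $j\ge1$ we have $w_{j,j}=1-\gamma$ and $w_{j,i}=\gamma w_{j-1,i}$ for $i<j$. For $j<N$ define
$$\zeta_j=s_{j+1}-s_j-\sum_{i\le j}w_{j,i}\big(m_{j+1,i}(s_i)-m_{j,i}(s_i)\big),\qquad r_{j+1}=s_{j+1}-\sum_{i\le j}w_{j,i}\,m_{j+1,i}(s_i).$$
Then $r_1=\zeta_0$. Since $m_{j,j}(s_j)=s_j$, for $j\ge1$ we have
$$r_{j+1}=\zeta_j+s_j-\sum_{i\le j}w_{j,i}\,m_{j,i}(s_i)=\zeta_j+\gamma r_j .$$
Therefore
$$s_{j+1}=\sum_{i\le j}w_{j,i}\,m_{j+1,i}(s_i)+\sum_{i\le j}\gamma^{j-i}\zeta_i. \tag{9}$$

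**Part (a).** The noiseless ensemble has $\zeta_i=0$. By (9), $s_{j+1}$ is a convex combination of points of $K_{(j+1)h}$, which proves sufficiency by induction.

For necessity, put $T_d=\mathbb P(D\ge d)$ and fix $l\ge2$. Let $X_0=X_{lh}$ be uniform on $[-1,1]$, let all other $X_{jh}$ be zero, and let $K_{jh}$ be the supports. The noiseless ensemble has $s_1=\dots=s_{l-1}=0$ and $s_l=T_{l-1}s_0$. At the next step,
$$s_{l+1}=s_l-T_ls_0-(1-T_1)s_l=(T_1T_{l-1}-T_l)\,s_0 .$$
This must vanish for every $s_0$ and $l$. Hence $T_l=T_1^{\,l}$, and $T_1<1$ because $D$ is finite.

**Part (b).** If $D\ge k-1$, the corresponding forecast in (9) has lag at least $k$ or starts from $s_0$. These forecasts have total weight at least $\gamma^{k-1}>1/3$. By convexity, the first sum in (9) lies at distance more than $\Delta/3$ from the complement of $K_{(j+1)h}$.

Split each $\zeta_i$ into its conditional mean and a martingale difference, and set both to zero for $i\ge N$. The means contribute at most $kh\cdot\Delta/(6\tau)=\Delta/6$ to the second sum. So an exit at step $j+1$ forces the martingale part to exceed $\Delta/6$ in norm.

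Its increments are bounded by $2Mh\gamma^{j-i}$, and the squares of these bounds sum to at most $4M^2\tau^2/k$. By (2), the probability is at most $2\exp(-k\Delta^2/(288M^2\tau^2))$. A union bound over $j<H$ completes the proof. ∎
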